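# The Lambda Discrepancy Detects Value Aliasing under Every Policy in Almost Every POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can test its observations for partial observability by comparing two TD($\lambda$) value functions. Allen et al. (2024) proved that if this $\lambda$-discrepancy is non-zero for one policy, then it is non-zero for almost all policies. But an agent trained to minimize the discrepancy is searching for the exceptions. Can it trust a zero that it finds? We prove that for every observation function and almost every environment, the $\lambda$-discrepancy is within constant factors of the unobservable value error caused by aliasing, for *all* policies simultaneously. The result is quantitative. With deterministic observations and a fixed number of actions, a small random perturbation of any POMDP makes these factors polynomial. For deterministic observations we also find the exact threshold above which, generically, no policy has zero discrepancy. When every observation covers at least $|\mathcal A|-1$ states, it is $|\mathcal S|>|\Omega||\mathcal A|$. Finally, we show that the exponent in our tail bound is optimal, that exponential dependence on the number of actions is necessary, and that the guarantee fails if state values replace action values.

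## 1 Introduction

Temporal difference (TD) learning treats the current observation as a Markovian state. When several hidden states share an observation, the TD($\lambda$) fixed point can therefore depend on $\lambda$. Allen et al. (2024) turned this dependence into a test for partial observability, the *$\lambda$-discrepancy*. Their main theorem is a dichotomy: in a given POMDP, the discrepancy vanishes either for every policy or only for a set of policies of measure zero.

The dichotomy leaves three questions open. It assumes that some policy has non-zero discrepancy, and the authors offer only examples to suggest that this assumption rarely fails. It gives no lower bound, although an agent cannot tell a tiny discrepancy from zero. And it allows exceptional policies. These may include deterministic policies, optimal policies, and policies produced by minimizing the discrepancy.

We address all three by moving the exceptional set from the policies, which the agent chooses, to the environments, which it does not. Our contributions are:

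1. For any observation function and almost every environment, we prove that the $\lambda$-discrepancy and the value error are equivalent uniformly over *all* policies. We bound the constant of equivalence after a small perturbation of an arbitrary POMDP (Theorem 1).
2. For every deterministic observation function, we determine exactly when almost every environment has *no* policy with zero discrepancy (Theorem 2).
3. We show that the tail exponent, the exponential dependence on the number of actions, and the use of action values are all necessary (Theorem 3).

These results concern the original metric, with no added memory or auxiliary rewards.

## 2 Background

A POMDP has $n$ states $\mathcal S$, $m$ actions $\mathcal A$, $k$ observations $\Omega$, transitions $T(s'|s,a)$, rewards $R(s,a)$, a start distribution $p_0$, and a discount $\gamma\in(0,1)$. Its observation function is a row-stochastic $n\times k$ matrix $\Phi$ with non-zero columns $\Phi_\omega$. We assume $p_0>0$, which our perturbations will ensure.

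A policy is any map $\pi:\Omega\to\Delta\mathcal A$. It induces the state policy $\bar\pi=\Phi\pi$ and the matrix $P(s,s')=\sum_a\bar\pi(s,a)T(s'|s,a)$. The discounted occupancies and the state weights are
$$c^\top=(1-\gamma)p_0^\top(I-\gamma P)^{-1},\qquad d(\omega)=c^\top\Phi_\omega,\qquad W(\omega,s)=\frac{c(s)\Phi(s,\omega)}{d(\omega)}.$$
For $v\in\mathbb R^{\mathcal S}$ and $q\in\mathbb R^{\mathcal S\times\mathcal A}$, write $(Tv)(s,a)=\sum_{s'}T(s'|s,a)v(s')$ and
$$(K^1q)(s)=\sum_a\bar\pi(s,a)q(s,a),\qquad (K^0q)(s)=\sum_{\omega,a}\Phi(s,\omega)\pi(a|\omega)(Wq)(\omega,a).$$
Put $K^\lambda=\lambda K^1+(1-\lambda)K^0$ for $\lambda\in[0,1]$. The TD($\lambda$) fixed point (Sutton, 1988; Allen et al., 2024) is
$$Q^\lambda=Wq^\lambda,\qquad q^\lambda=(I-\gamma TK^\lambda)^{-1}R,$$
with state values $V^\lambda(\omega)=\sum_a\pi(a|\omega)Q^\lambda(\omega,a)$. For $\lambda\ne\lambda'$, the $\lambda$-discrepancy is
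$$\Lambda_\pi=\Big(\sum_{\omega,a}d(\omega)\pi(a|\omega)\big(Q^\lambda(\omega,a)-Q^{\lambda'}(\omega,a)\big)^2\Big)^{1/2}.$$
This on-policy weighting ignores actions the agent never takes. Our lower bounds therefore also hold for the unweighted maximum and Euclidean norms.

## 3 Detecting Partial Observability under Every Policy

Consider first two states, one observation and one action. For $\lambda=1$ and $\lambda'=0$, the definitions give
$$\Lambda=|c(1)-p_0(1)|\cdot|V_{\mathcal S}(1)-V_{\mathcal S}(2)|,$$
where $V_{\mathcal S}=K^1q^1$ is the true value of the hidden state. If the second factor vanishes, the aliased states have equal value and there is no error to report. If only the first vanishes, the test misses a real error because of a coincidence in the dynamics.

With more actions, the agent might engineer such a coincidence through its policy. We show that it generically cannot.

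### 3.1 Value Error and Perturbed Environments

**Definition 1.** The *value error* of $\pi$ is $E_\pi=\|V_{\mathcal S}-\Phi V^1\|_\infty$.

Thus $E_\pi=0$ means that, in every hidden state, the value of the emitted observation is an unbiased estimate of the true value. For deterministic $\Phi$, it means that aliased states have equal values.

Let $r=\operatorname{rank}\Phi$. Join two states if they can emit a common observation, and let $\mathcal S_1,\dots,\mathcal S_b$ be the connected components. Then $1\le b\le r$, and $b=r=k$ when $\Phi$ is deterministic.

Choose any set $\mathcal S_*$ of states whose rows of $\Phi$ have rank $r$. One may take all states, or just $r$ of them. Fix $\Phi$, $\gamma$, and *arbitrary* transitions out of the states not in $\mathcal S_*$. An *environment* is a choice of the remaining data,
$$x=\big(p_0,\ (T(\cdot|s,a))_{s\in\mathcal S_*,\,a\in\mathcal A},\ R\big).$$
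Environments form a convex set in an affine space of dimension $D=(n-1)(1+m|\mathcal S_*|)+nm$. Volumes, balls and "almost every" refer to this space.

**Definition 2.** A random environment is *$\sigma$-smoothed* if it is uniform on a compact convex set $X$ of environments that contains a Euclidean ball of radius $\sigma$, and on which $p_0\ge\sigma$ and $\|R\|_\infty\le1$.

For example, take any POMDP with rewards in $[-1,1]$. Mix $p_0$, the transition rows out of $\mathcal S_*$, and the rewards with independent uniform noise, giving the noise weight $\tau$. Draw the noise from the distributions with all entries at least $1/(2n)$, or from $[-1,1]$ for a reward. The result is $\tau/(2n)$-smoothed.

Let $\chi\ge1$ bound the operator norm of the inverse of every non-singular square submatrix of $\Phi$. For deterministic $\Phi$, take $\chi=1$. Put
$$B=\frac{2nmk\chi}{\sigma\gamma(1-\gamma)}.$$

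### 3.2 A Uniform Guarantee

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every $\Phi$ and every $\lambda\neq\lambda'$.*

*(a) For almost every environment there is $\kappa>0$ such that*
$$\kappa\,E_\pi\ \le\ \frac{\Lambda_\pi}{|\lambda-\lambda'|}\ \le\ \frac{2}{(1-\gamma)^2}\,E_\pi\qquad\text{for every policy }\pi.\tag{1}$$

*(b) A $\sigma$-smoothed environment satisfies (1) with $\kappa=\varepsilon$ with probability at least $1-B^{Crm}\varepsilon^b$, for every $\varepsilon>0$.*

*(c) If $n>rm+b$, a $\sigma$-smoothed environment also satisfies*
$$\Pr\Big[\min_\pi\Lambda_\pi\le\varepsilon|\lambda-\lambda'|\Big]\le B^{Crm}\varepsilon^b .$$

*If $b\ge3$, each part holds simultaneously for all pairs $\lambda\ne\lambda'$, with $\varepsilon^{b-2}$ in place of $\varepsilon^b$.*

*Proof sketch:* A small discrepancy forces $rm+b$ equations to hold approximately. They depend on the policy through only $rm$ parameters. Where the value error is non-zero, perturbing the environment moves the equations independently, and the surplus of $b$ equations gives $\varepsilon^b$. Nearly zero value errors and rarely taken actions each require a further argument. The full proof is in Appendices B and C.

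For deterministic observations, part (b) gives $\kappa=B^{-Cm}\beta^{1/k}$ with probability at least $1-\beta$. For a fixed number of actions, this is inverse polynomial in the numbers of states and observations, the horizon, and $1/\sigma$. The policy may be chosen after the perturbation, with full knowledge of it.

Part (a) also verifies the hypothesis of the earlier dichotomy almost everywhere. If two states share an observation, then $K^1\ne K^0$ (Allen et al., 2024, Theorem 2). For any fixed $\pi$, it follows that $E_\pi=\|(K^1-K^0)q^1\|_\infty>0$ for almost all rewards. The two-state example shows that some exceptional environments are unavoidable.

### 3.3 When does no policy have zero λ-discrepancy?

By Theorem 1, it remains to ask whether a policy can cancel the value error itself.

**Theorem 2.** *Fix $\lambda\ne\lambda'$.*

*(a) If $n>rm$, then $\min_\pi\Lambda_\pi>0$ in almost every environment.*

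*(b) Let $\Phi$ be deterministic, with $n_\omega$ states emitting $\omega$, and let $\mathcal S_*=\mathcal S$. Then $\min_\pi\Lambda_\pi>0$ in almost every environment if and only if*
$$\sum_\omega\max\{n_\omega-m+1,\,0\}>k.\tag{2}$$
*If (2) fails, there is a non-empty open set of environments in each of which some full-support policy has $\Lambda_\pi=E_\pi=0$.*

*Proof sketch:* Zero value error puts the solution of the hidden-state Bellman equation in the column space of $\Phi$. We count the equations and the parameters that affect them. Below the threshold, we construct a solution that survives perturbation. See Appendix D.

When all $n_\omega\ge m-1$, condition (2) reads $|\mathcal S|>|\Omega||\mathcal A|$.

## 4 Tightness of the Guarantee

We next show that three features of Theorem 1 cannot be removed.

**Theorem 3.** *Let $\mathcal S_*=\mathcal S$.*

*(a) Let $\Phi$ be deterministic, and let $R$ be uniform on $[-1,1]^{\mathcal S\times\mathcal A}$ independently of $(p_0,T)$. Then $\Pr[\min_\pi\Lambda_\pi\le\varepsilon]\ge c_0\varepsilon^b$ for all $\varepsilon\in(0,1]$, where $c_0>0$ does not depend on $\varepsilon$.*

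*(b) For every even $m\ge4$, there is an $m^{-O(1)}$-smoothed environment with $n=2m$, $k=1$ and $\gamma=1/2$ that has the following property for $(\lambda,\lambda')=(1,0)$. With probability at least $m^{-O(1)}$, some policy has $E_\pi\ge1/(2m)$ and $\Lambda_\pi\le(m+1)2^{-m}$.*

*(c) Let $\Phi$ be deterministic with all $n_\omega\ge3$, let $m=2$, and fix $\lambda\ne\lambda'$. On a set of environments of positive measure, some policy has $V^\lambda=V^{\lambda'}$ and $E_\pi>0$.*

*Proof sketch:* For (a), a deterministic policy tests only $k$ linear functions of the reward. For (b), exponentially many supports each give the agent a separate chance at cancellation. For (c), state values supply only as many equations as there are policy parameters. See Appendix E.

Part (c) bears on practice. Allen et al. define their metric with action values, but their deep agent uses a loss on state values. Even at exact fixed points, only the action-value version has the every-policy guarantee.

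## 5 Related Work

Singh et al. (1994) showed that TD and Monte Carlo evaluation can disagree in POMDPs. Allen et al. (2024), the closest work, introduced the metric, derived the fixed point used here, and proved the dichotomy. They also observed on an example that small perturbations or random memory remove an identically zero discrepancy. Koepernik et al. (2025) replace the reward by general observable signals and show that this larger family of tests can always detect partial observability. Gözel (2026) computes the effect of $\lambda$ in a partially observed linear-quadratic problem. We know of no earlier lower bound on the $\lambda$-discrepancy that is uniform over policies.

Upper bounds on the error of aggregation and TD in terms of approximation error are classical (Tsitsiklis and Van Roy, 1997; see also Li and Bertsekas, 2025). The right side of (1) is an elementary bound of that kind, and our contribution is the left side. Müller and Montúfar (2022) and Anderson and Montúfar (2026) describe the occupancies and value functions of memoryless policies as semialgebraic sets. Theorem 2 takes the same viewpoint.

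Our perturbation model follows smoothed analysis (Spielman and Teng, 2004). Counting equations against parameters is the standard transversality method, used for generic embeddings by Sauer et al. (1991). Lemma 4 below is an elementary estimate in the tradition of tube-volume bounds (Bürgisser et al., 2006; Lotz, 2012).

## 6 Conclusion

In almost every POMDP, no policy can make the $\lambda$-discrepancy small without making the value error proportionally small. After smoothing, the proportion is polynomial for deterministic observations and a fixed number of actions. Above an exact counting threshold, the discrepancy generically has no zeros at all.

## A Limitations

The dichotomy of Allen et al. applies to every POMDP, including the null set that we must exclude. A hand-designed environment may lie in that set until it is perturbed. Our guarantee is uniform over policies for a fixed observation function. We do not claim uniformity over learned memory functions, whose augmented dynamics cannot be perturbed freely. All statements concern exact fixed points.

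## B Reducing the TD(λ) Fixed Points

Write $u^\lambda=(K^1-K^0)q^\lambda$, so that $E_\pi=\|u^1\|_\infty$.

**Lemma 1.** *In every environment, $\|u^{\lambda'}\|_\infty\le\frac{1+\gamma}{1-\gamma}\|u^\lambda\|_\infty$ for all $\lambda,\lambda'$, and the upper bound in (1) holds.*

*Proof.* Subtracting the fixed-point equations gives
$$(I-\gamma TK^{\lambda'})(q^\lambda-q^{\lambda'})=\gamma(\lambda-\lambda')Tu^\lambda.\tag{3}$$
The operators $T$, $K^{\lambda'}$ and $W$ are stochastic. Hence
$$\Lambda_\pi\le\|q^\lambda-q^{\lambda'}\|_\infty\le\frac{\gamma|\lambda-\lambda'|}{1-\gamma}\|u^\lambda\|_\infty.$$
Since $\|u^\lambda-u^{\lambda'}\|_\infty\le2\|q^\lambda-q^{\lambda'}\|_\infty$, the first claim follows. In particular $\|u^\lambda\|_\infty\le\frac{1+\gamma}{1-\gamma}E_\pi$, which gives the second. ∎

In the rest of Appendices B and C, $X$ is as in Definition 2. We write $\alpha\lesssim\alpha'$ if $\alpha\le B^{O(1)}\alpha'$ with an absolute exponent. All dimensions are $\lesssim1$, so Euclidean and maximum norms are interchangeable in such bounds. Also $1/c(s)\lesssim1$, because $c\ge(1-\gamma)p_0$.

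Let $Z$ be the convex set of pairs $z=(\bar\pi,f)$, where $\bar\pi=\Phi\pi$ for some policy, $f$ lies in the column space of $\Phi$, and $\|f\|_\infty\le1/(1-\gamma)$. The quantities $P$, $c$ and $K^1$ depend on the policy only through $\bar\pi$. So $(x,z)$ determines
$$\delta=K^1R+\gamma Pf-f,\qquad \Gamma=(I-\gamma\lambda P)(I-\gamma\lambda'P),\qquad w=\Gamma^{-1}\delta,$$
and the linear functionals
$$G_{\omega,a}(v)=\sum_sc(s)\Phi(s,\omega)(Tv)(s,a),\qquad H_j(v)=\sum_{s\in\mathcal S_j}c(s)v(s).$$

**Lemma 2.** *Let $x\in X$ and let $\pi$ be any policy. Put $f=K^0q^\lambda$ and $\ell=\Lambda_\pi/|\lambda-\lambda'|$. Then $(\bar\pi,f)\in Z$, $E_\pi\lesssim\|\delta\|_\infty\lesssim1$, and*
$$\sqrt{\pi(a|\omega)}\,|G_{\omega,a}(w)|\lesssim\ell,\qquad|H_j(w)|\lesssim\ell\qquad\text{for all }\omega,a,j.$$

*Proof.* Membership in $Z$ follows from the form of $K^0$ and from $\|q^\lambda\|_\infty\le1/(1-\gamma)$. Write $u=u^\lambda$. Apply $K^1$ to $q^\lambda=R+\gamma T(f+\lambda u)$ and use $K^1T=P$. This gives $u=\delta+\gamma\lambda Pu$. Hence $w=(I-\gamma\lambda'P)^{-1}u$, and Lemma 1 gives $E_\pi\lesssim\|\delta\|_\infty\le3/(1-\gamma)$.

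Put $e=(q^\lambda-q^{\lambda'})/(\lambda-\lambda')$ and $v=u+K^{\lambda'}e$. By (3), $e=\gamma Tv$. Therefore $v=u+\gamma\lambda'Pv+(1-\lambda')K^0e$, that is,
$$v-w=(1-\lambda')(I-\gamma\lambda'P)^{-1}K^0e.$$
Jensen's inequality and $\Phi(s,\omega)\le d(\omega)/c(s)$ give $|(K^0e)(s)|^2\le\ell^2/c(s)$. So $\|v-w\|_\infty\lesssim\ell$. Moreover $\gamma G_{\omega,a}(v)=d(\omega)(We)(\omega,a)$, so $\sqrt{\pi(a|\omega)}\,|G_{\omega,a}(v)|\le\ell/\gamma$. Together these bound $G_{\omega,a}(w)$.

Let $\Omega_j$ be the set of observations emitted by $\mathcal S_j$. No other state emits them. For any $q$, both $H_j(K^1q)$ and $H_j(K^0q)$ therefore equal $\sum_{\omega\in\Omega_j,a}d(\omega)\pi(a|\omega)(Wq)(\omega,a)$. Thus $H_j(u)=0$, and
$$H_j(w)=\gamma\lambda'H_j(Pw)=\gamma\lambda'\sum_{\omega\in\Omega_j,\,a}\pi(a|\omega)G_{\omega,a}(w).$$
This gives the last bound. ∎

## C Proof of Theorem 1 (Every Policy)

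We now treat $z\in Z$ as a free parameter, independent of the environment. We first bound a probability for one $z$, and then sum over a discretization of $Z$. All events below are semialgebraic conditions on $x$, hence measurable.

Fix a set $\mathcal S_0\subseteq\mathcal S_*$ of $r$ states with independent rows of $\Phi$. A *frame* $J$ specifies, for each action $a$, a set $J_a$ of $r$ observations with independent columns. We identify it with the $rm$ pairs $(\omega,a)$ with $\omega\in J_a$. Since $\Phi$ has rank $r$, its submatrix on rows $\mathcal S_0$ and any $r$ independent columns is non-singular. The inverse has norm at most $\chi$.

Put $N=rm+b$ and define the linear map $M=M_{x,z,J}:\mathbb R^n\to\mathbb R^N$ by
$$M\xi=\Big(\big(G_{\omega,a}(\Gamma^{-1}\xi)\big)_{(\omega,a)\in J},\ \big(H_j(\Gamma^{-1}\xi)\big)_{j\le b}\Big).$$

If a convex body in $\mathbb R^D$ contains a ball of radius $\sigma$, its $\sigma/D$-neighborhood lies in a copy dilated by $1+1/D$. That neighborhood therefore has at most three times its volume. Put $\eta=\sigma/D^2$, and let $X^+$ consist of the points of $X$ with each reward shifted by at most $\eta$. Then $X^+$ is convex and $\operatorname{vol}X^+\le3\operatorname{vol}X$.

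Both $M$ and $\delta$ are built by a bounded number of sums and tensor operations from the variables and from resolvents $(I-tP)^{-1}$ with $0\le t\le\gamma$. These resolvents have maximum-norm operator norm at most $1/(1-\gamma)$. Differentiating, we obtain:

**(S)** *$M$, $\delta$, and their first two derivatives in $(x,z,\lambda,\lambda')$ have norm $\lesssim1$ on $X^+\times Z\times[0,1]^2$.*

### C.1 The Equations Move Independently

**Lemma 3.** *Fix $z$ and $J$, and let $F(x)=M\delta$. At every $x\in X^+$ with $\max w-\min w\ge\eta/8$, the derivative $F'(x)$ has a right inverse of norm $\lesssim1$.*

*Proof.* Given a target $(g,h)\in\mathbb R^J\times\mathbb R^b$, we construct a direction $(\dot p_0,\dot T,\dot R)$ that $F'(x)$ maps to it.

Let $v=\sum_jh_j\mathbf 1_{\mathcal S_j}/c(\mathcal S_j)$, so that $H_j(v)=h_j$. For each $a$, find $y(\cdot,a)$ supported on $\mathcal S_0$ that solves the non-singular system
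$$\sum_{s\in\mathcal S_0}c(s)\Phi(s,\omega)y(s,a)=g_{\omega,a}-G_{\omega,a}(v),\qquad\omega\in J_a.$$
Let $s_+$ maximize $w$ and let $s_-$ minimize it. Set
$$\dot T(\cdot|s,a)=y(s,a)\,\frac{\mathbf 1_{s_+}-\mathbf 1_{s_-}}{w(s_+)-w(s_-)}.$$
These rows sum to zero, and $\dot Tw=y$. Let $\dot P$ and $\dot\Gamma$ be the induced derivatives, and set
$$\dot p_0^\top=-\frac{\gamma}{1-\gamma}c^\top\dot P,\qquad\dot R(s,a)=(\dot\Gamma w+\Gamma v-\gamma\dot Pf)(s).$$
The entries of $\dot p_0$ sum to zero, so this direction lies in the space of environments.

Differentiating $c^\top(I-\gamma P)=(1-\gamma)p_0^\top$ gives $\dot c=0$. Differentiating $\Gamma w=\delta$ gives $\dot w=v$. The derivative of $H_j(w)$ is therefore $h_j$, and that of $G_{\omega,a}(w)$ is
$$\sum_sc(s)\Phi(s,\omega)y(s,a)+G_{\omega,a}(v)=g_{\omega,a}.$$
Every step is linear in $(g,h)$ and has norm $\lesssim1$. ∎

**Lemma 4.** *Let $\mathcal X\subset\mathbb R^D$ be a convex body containing a ball of radius $\sigma$. Let $F:\mathcal X\to\mathbb R^N$ have an $L$-Lipschitz derivative. Suppose $F'$ has a right inverse of norm at most $L$ at every point of a measurable set $A\subseteq\mathcal X$, and $F(A)$ lies in a box $Y$. Then, with $\rho=\min\{\sigma/D,1/(4L^2)\}$,*
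$$\operatorname{vol}A\le3(LD/\rho)^N\operatorname{vol}Y\,\operatorname{vol}\mathcal X.$$

*Proof.* Let $\nu_j$ be the volume of the unit $j$-ball. An inscribed double cone shows that $\nu_{j-1}/\nu_j\le j/2$.

Consider a ball $\mathbb B$ of radius $\rho$ containing a point $x_0\in A$. Let $U=(\ker F'(x_0))^\perp$. It has dimension $N$, and $|F'(x_0)v|\ge|v|/L$ for $v\in U$. On the convex set $\mathcal X\cap\mathbb B$ we have $\|F'-F'(x_0)\|\le2\rho L\le1/(2L)$. So on each slice of this set parallel to $U$,
$$|F(x)-F(x')|\ge|x-x'|/(2L).$$
Each such slice of $A\cap\mathbb B$ thus has $N$-volume at most $(2L)^N\operatorname{vol}Y$. Hence
$$\operatorname{vol}(A\cap\mathbb B)\le(2L)^N\,\nu_{D-N}\,\rho^{D-N}\operatorname{vol}Y.$$
Integrate over the center of $\mathbb B$. The left side integrates to $\nu_D\rho^D\operatorname{vol}A$. It vanishes unless the center is within $\rho$ of $\mathcal X$, and such centers have volume at most $3\operatorname{vol}\mathcal X$. Finally, $\nu_{D-N}/\nu_D\le(D/2)^N$. ∎

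### C.2 One Parameter Value

Lemma 3 does not apply when $\delta$ is near zero. The next lemma handles this by shifting the reward in a direction that $M$ nearly annihilates.

**Lemma 5.** *Fix $z$, $J$, and a box $Y=\prod_{i\le N}[-\varepsilon_i,\varepsilon_i]$ whose last $b$ half-widths are at most $\eta/(16n)$. Let $A$ be the set of $x\in X$ such that $M\delta\in Y$ and $M\xi\in Y$ for some $\xi$ with $\|\xi\|_\infty=1$. Then $\Pr[A]\le B^{O(N)}\prod_i\varepsilon_i$.*

*Proof.* Let $A'=\{x\in X^+:\|\delta\|_\infty\ge\eta,\ M\delta\in2Y\}$. The matrix $M$ does not depend on $R$. So for each $(p_0,T)$ occurring in $A$, one vector $\xi$ serves for all rewards.

Adding $\pm\eta\xi(s)$ to every $R(s,a)$ changes $\delta$ by $\pm\eta\xi$. For at least one sign, $\|\delta\pm\eta\xi\|_\infty\ge\eta$, and the shifted point lies in $A'$. Each reward fiber of $A$ is thus covered by two translates of the corresponding fiber of $A'$. By Fubini's theorem, $\operatorname{vol}A\le2\operatorname{vol}A'$.

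On $A'$ we have $\|w\|_\infty\ge\|\delta\|_\infty/4\ge\eta/4$, while $|c^\top w|\le\sum_j|H_j(w)|\le\eta/8$. Since $c^\top w$ is an average of the entries of $w$, it follows that $\max w-\min w\ge\eta/8$. By Lemma 3 and (S), Lemma 4 applies to $A'\subseteq X^+$ with $L\lesssim1$. This gives the bound. ∎

### C.3 All Policies at Once

We prove (b) and (c) together. We may assume $\varepsilon\le B^{-C_1}$ for a large absolute constant $C_1$, since otherwise the claims are trivial for $C\ge C_1$.

An action of small probability enforces its equation only weakly. We choose coordinates in which such an action also contributes few grid points.

**Coordinates.** Given $\pi$ and $a$, scan the columns of $\Phi$ in non-increasing order of $\pi(a|\omega)$, breaking ties by a fixed rule. Keep each column that is independent of those already kept. This defines $J_a$, and hence a frame $J$. Every column is a combination of kept columns scanned no later than itself, with coefficients of size $\lesssim1$. Consequently
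$$\bar\pi(\cdot,a)=\sum_{\omega\in J_a}\theta_{\omega,a}\Phi_\omega,\qquad|\theta_{\omega,a}|\lesssim\pi(a|\omega).\tag{4}$$

Every observation has an action of probability at least $1/m$. So the columns of the pairs $(\omega,a)\in J$ with $\pi(a|\omega)\ge1/m$ span the column space. Choose $r$ such pairs whose columns form a basis. Call this set $J^+$, and put $J^-=J\setminus J^+$.

Because $\sum_{(\omega,a)\in J}\theta_{\omega,a}\Phi_\omega=\mathbf 1$, the coordinates $\theta_i$ with $i\in J^-$ determine $\bar\pi$, with Lipschitz constant $\lesssim1$. Let $\varphi_1,\dots,\varphi_r$ be the coordinates of $f$ in the basis given by $J^+$. They have size $\lesssim1$.

**Labels.** Consider any pair $(\pi,f)$ with $z=(\bar\pi,f)\in Z$. Its *label* consists of:

- the sets $J$ and $J^+$;
- the $r$ integers $\lfloor\varphi_j/\varepsilon\rfloor$;
- for each $i\in J^-$, the integer $t_i$ obtained by rounding $\theta_i/\varepsilon$ toward zero.

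For each label that occurs, fix the parameter $z^*\in Z$ of one pair carrying it. These choices do not involve the environment. Any pair with that label has $\|z-z^*\|\lesssim\varepsilon$.

Put $\psi(0)=1$ and $\psi(t)=\sqrt{\varepsilon/|t|}$ for $t\ne0$. Associate with the label a box $Y$ whose half-widths are $B^{C_2}\psi(t_i)$ for $i\in J^-$, and $B^{C_2}\varepsilon$ in the other $r+b$ coordinates. Here $C_2$ is a large absolute constant. We choose $C_1$ afterwards, so that Lemma 5 applies to $Y$.

**A failure triggers the event of some label.** Suppose (b) fails at $x$. By Lemma 1, some policy then has $\ell<\varepsilon E_\pi$. Take $f$ as in Lemma 2. Then $\delta\neq0$ and $\ell\lesssim\varepsilon\|\delta\|_\infty\lesssim\varepsilon$. Put $\xi=\delta/\|\delta\|_\infty$. By Lemma 2, both $\zeta=\delta$ and $\zeta=\xi$ satisfy
$$\sqrt{\pi(a|\omega)}\,|G_{\omega,a}(\Gamma^{-1}\zeta)|\lesssim\varepsilon,\qquad|H_j(\Gamma^{-1}\zeta)|\lesssim\varepsilon.\tag{5}$$

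So the coordinates of $M\zeta$ in $J^+$, and its last $b$ coordinates, have size $\lesssim\varepsilon$. For $i=(\omega,a)\in J^-$ with $t_i\ne0$, (4) gives $|t_i|\varepsilon\lesssim\pi(a|\omega)$, so that coordinate has size $\lesssim\psi(t_i)$. For $t_i=0$, the same bound follows from (S).

Replacing $z$ by $z^*$, with $\xi$ held fixed, changes $M\delta$ and $M\xi$ by $\lesssim\varepsilon$, again by (S). Also $\varepsilon\lesssim\psi(t_i)$, because $|t_i|\varepsilon\lesssim1$. Thus $x$ lies in the event of Lemma 5 for $(z^*,J,Y)$.

In the event of (c), some policy has $\ell\le\varepsilon$. Then (5) holds for $\zeta=\delta$, so $M\delta\in Y$ at $z^*$ as before. Since $n>N$, we can take $\xi$ in the kernel of $M_{x,z^*,J}$. Again $x$ lies in the event of Lemma 5.

**Summing over labels.** There are at most $(2k)^{rm}$ choices of $(J,J^+)$, and at most $(B^{O(1)}/\varepsilon)^r$ choices of the integers $\lfloor\varphi_j/\varepsilon\rfloor$. For each $i\in J^-$,
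$$\sum_{|t|\le B^{O(1)}/\varepsilon}\psi(t)\le1+4\sqrt\varepsilon\,\sqrt{B^{O(1)}/\varepsilon}\lesssim1.$$
By Lemma 5 and $N\le2rm$, the total probability is at most
$$B^{O(rm)}\,\varepsilon^{-r}\,\varepsilon^{r+b}=B^{O(rm)}\varepsilon^b.$$
This proves (b) and (c).

To cover all pairs $\lambda\ne\lambda'$, add $\lfloor\lambda/\varepsilon\rfloor$ and $\lfloor\lambda'/\varepsilon\rfloor$ to the label, and include $(\lambda,\lambda')$ in its representative. No constant above depends on these parameters, and (S) controls their variation. The number of labels grows by a factor of at most $4\varepsilon^{-2}$.

For (a), cover the interior of the set of environments with $\|R\|_\infty\le1$ by countably many closed balls inside it. Each satisfies Definition 2 for some $\sigma$. Letting $\varepsilon\to0$ in (b) shows that almost every point of each ball admits some $\kappa>0$. Both $\Lambda_\pi$ and $E_\pi$ are positively homogeneous in $R$, so scaling removes the bound on rewards. ∎

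## D Proof of Theorem 2 (Threshold)

**Part (a).** If $E_\pi=0$, then $f=V_{\mathcal S}$ lies in the column space of $\Phi$ and solves
$$K^1R+\gamma Pf-f=0.\tag{6}$$
Fix $T$. The columns of $\bar\pi$ lie in the column space of $\Phi$ and sum to $\mathbf 1$. So the pairs $(\bar\pi,f)$ form a semialgebraic set of dimension at most $r(m-1)+r=rm$.

For each pair, (6) imposes $n$ independent affine conditions on $R$, one on each row. The rewards for which (6) has a solution therefore form a semialgebraic set of dimension at most $rm+nm-n<nm$. This set is null.

Hence in almost every environment $E_\pi>0$ for all $\pi$, and Theorem 1(a) gives $\Lambda_\pi>0$ for all $\pi$. Since $p_0>0$, the discrepancy is continuous on the compact set of policies, so its minimum is positive.

**Part (b), sufficiency.** Keep only the rows of (6) whose states emit an observation with $n_\omega\ge m$. These rows involve the $k$ coordinates of $f$, and $m-1$ policy coordinates for each such observation. Condition (2) says that there are more rows than parameters. The preceding argument then applies.

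**Part (b), necessity.** Suppose (2) fails. For each $\omega$, choose $\min\{n_\omega,m-1\}$ states emitting it. Give them linearly independent reward rows $R(s,\cdot)$, each summing to zero. Let $\mathcal S'$ be the set of all remaining states, and give them zero reward. Then $|\mathcal S'|\le k$.

Choose positive, action-independent transitions such that the rows of $(\gamma P-I)\Phi$ indexed by $\mathcal S'$ are independent. This can be done one row at a time. Indeed, each row ranges over a relatively open subset of the hyperplane with coordinate sum $\gamma-1\ne0$, and such a set spans $\mathbb R^k$. Take any $p_0>0$.

The map
$$(\pi,V)\mapsto K^1R+(\gamma P-I)\Phi V$$
vanishes at the uniform policy with $V=0$. There, the image of its derivative in $\pi$ is the coordinate subspace on $\mathcal S\setminus\mathcal S'$. Its derivative in $V$, projected to the coordinates in $\mathcal S'$, is onto. So the full derivative is onto $\mathbb R^n$.

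By the implicit function theorem, the map has a zero with a full-support policy in every nearby environment. At such a zero, $V_{\mathcal S}=\Phi V$ by uniqueness for the Bellman equation. Since $\Phi$ is deterministic, $V^1=WV_{\mathcal S}=V$. Thus $E_\pi=0$, and $\Lambda_\pi=0$ by Lemma 1. ∎

## E Proof of Theorem 3 (Tightness)

**Part (a).** Fix $(p_0,T)$ and a deterministic policy. The $k=b$ numbers $(Q^\lambda-Q^{\lambda'})(\omega,\pi(\omega))$ are linear in $R$ and bounded in size by $2/(1-\gamma)$. By pigeonhole, some cube of side $\varepsilon$ has a preimage $A$ of probability at least $\lceil4/((1-\gamma)\varepsilon)\rceil^{-k}$.

Fix $R_0\in A$. The set $(A-R_0)/2$ lies in the reward cube and has probability $2^{-nm}\Pr[A]$. On it, $\Lambda_\pi\le\varepsilon$.

**Part (b).** With one observation, a policy is a vector $(\pi_a)$. Define
$$g_a(x,\pi)=\sum_sc(s)\big[(TV_{\mathcal S})(s,a)-V_{\mathcal S}(s)\big].$$
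The fixed-point equations give $Q^1(a)-Q^0(a)=\gamma g_a+\gamma(V^1-V^0)$. If $g_a=h$ throughout the support of $\pi$, averaging over $a$ with $\gamma=1/2$ gives $V^1-V^0=h$. Hence $\Lambda_\pi=|h|$.

*The base environment.* Let $x_0$ have states $1,\dots,2m$, actions $1,\dots,m$, uniform $p_0$, and
$$T(\cdot|s,a)=\frac{p_0+\mathbf 1_a}{2},\qquad R(s,a)=\begin{cases}\frac12\mathbb 1[s=a],&s\le m,\\[2pt] \frac3{2m},&s>m.\end{cases}$$
Regard $\pi$ as a distribution on the first $m$ states. With these dynamics and any reward, $c=(3p_0+\pi)/4$ and $V_{\mathcal S}-K^1R$ is constant. Therefore
$$g_a=\tfrac14(2\cdot\mathbf 1_a-p_0-\pi)^\top K^1R.\tag{7}$$
At $x_0$ this equals $\frac14(\pi_a-\frac1m-\frac12\|\pi\|_2^2)$. Let $U$ be any set of $m/2$ actions. At the uniform policy on $U$, we get $g_a=0$ for all $a\in U$. At that policy $V_{\mathcal S}$ has range of length $3/(2m)$, so $E_\pi\ge3/(4m)$.

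*Continuing the solutions.* Consider the equations $g_a(x,\pi)=h$ for $a\in U$, where the unknowns are $h$ and a policy supported on $U$. At the base solution, their derivative in the unknowns is
$$(\dot\pi,\dot h)\mapsto(\dot\pi_a/4-\dot h)_{a\in U},\qquad\sum_a\dot\pi_a=0.$$
Its inverse has norm at most $4$. The first two derivatives of $g$ are bounded by $m^{O(1)}$. The implicit function theorem thus gives solutions $\pi_U(x),h_U(x)$ on a ball of radius $m^{-O(1)}$ about $x_0$. Their first two derivatives are bounded by some $L=m^{O(1)}$, uniformly in $U$.

Averaging the linearized equations over $a\in U$ and using (7) gives
$$\frac{\partial h_U}{\partial R(a,a)}(x_0)=\frac3{4m^2}\mathbb 1[a\in U].\tag{8}$$
Let $X$ be the ball about $x_0$ of radius $\sigma=m^{-C_3}$, for a large absolute constant $C_3$. It satisfies Definition 2. Throughout $X$, each $\pi_U(x)$ is a policy with value error at least $1/(2m)$ and discrepancy $|h_U(x)|$. Let $A_U$ be the event $|h_U|\le\varepsilon$, where $\varepsilon\le1$.

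*Pairs of events.* For $U\ne U'$, pick an action in $U\setminus U'$ and one in $U'\setminus U$. By (8) and the choice of $\sigma$, the derivative of $(h_U,h_{U'})$ has a right inverse of norm $O(m^2)$ throughout $X$. Lemma 4 gives $\Pr[A_U\cap A_{U'}]\le m^{O(1)}\varepsilon^2$.

*Single events.* Consider the chords of $X$ parallel to $\nabla h_U(x_0)$ with half-length at least $\sigma/D$. Their midpoints fill at least half of the equatorial $(D-1)$-ball. At signed distance $\pm\sigma/D$ from a midpoint, $h_U$ equals $\pm|\nabla h_U(x_0)|\sigma/D$ up to an error of $L\sigma^2$. By (8), these two values have opposite signs when $C_3$ is large.

Each such chord thus contains a zero of $h_U$, and hence a segment of length $\min\{\varepsilon/L,\sigma/D\}$ inside $A_U$. It follows that $\Pr[A_U]\ge m^{-O(1)}\varepsilon$.

*Second moment.* Take $\varepsilon=\binom m{m/2}^{-1}\le(m+1)2^{-m}$, and let $\Xi$ count the events $A_U$ that occur. Then $\mathbb E\Xi\ge m^{-O(1)}$ and $\mathbb E\Xi^2\le\mathbb E\Xi+m^{O(1)}$. By Cauchy–Schwarz,
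$$\Pr[\Xi>0]\ge\frac{(\mathbb E\Xi)^2}{\mathbb E\Xi^2}\ge m^{-O(1)}.$$

**Part (c).** For each $\omega$, Theorem 2(a) supplies an environment with $n_\omega$ states, one action and one observation in which $V^\lambda\ne V^{\lambda'}$. Negating its reward if needed, assume $V^\lambda>V^{\lambda'}$. Take the disjoint union of these environments with positive starting weights. Add a second action with the same transitions and negated rewards.

Identify a policy with $t\in[0,1]^\Omega$, its probabilities of taking the first action. Coordinate $\omega$ of $V^\lambda-V^{\lambda'}$ is positive on the face $t_\omega=1$ and negative on the face $t_\omega=0$. By continuity and compactness, these signs persist in all nearby environments, which form a set of positive measure.

The Poincaré–Miranda theorem states that a continuous map $[0,1]^k\to\mathbb R^k$ with this sign pattern has a zero. So in each nearby environment some policy has $V^\lambda=V^{\lambda'}$. Since $n\ge3k>rm$, Theorem 2(a) and Lemma 1 show that in almost all of these environments every policy has $E_\pi>0$. ∎
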